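\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}

\title{Tight Trade-offs Between Collusion-proof And Sybil-proof Rewards In Query Incentive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study query incentive networks in which each agent on the path to the solver receives a nonnegative reward that depends on his depth and on the length of the path. No such mechanism can pay every agent on the path while being Sybil-proof and collusion-proof. We determine how far these properties must be relaxed. First, on paths of length at most $N$, positive rewards can resist both the addition of exactly $\lambda$ fake identities and the merger of exactly $\gamma+1$ agents if and only if $\gamma\le\lambda$ or $N\le\lambda+\gamma-\gcd(\lambda,\gamma)$. Second, suppose that path lengths are unbounded, that a Sybil attack may gain a factor $A$, and that a merger of $m+1$ agents may gain a factor $B\kappa^m$, where $A,B,\kappa\ge1$ and $(A,\kappa)\ne(1,1)$. We find the optimal reward of the worst-paid agent up to a factor independent of the path length, and attain it with a two-term mechanism. Third, for arbitrary size-dependent tolerances with bounded Sybil gain, a single mechanism attains the optimal exponential rate of the reward at all relative depths simultaneously.
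\end{abstract}

\section{Introduction}

A chain, as the saying goes, is only as strong as its weakest link. When a question travels through a social network, the answer reaches the questioner only if everyone along the way passes the question on. A reward mechanism should therefore pay the intermediaries as well as the solver, and it matters how much the worst-paid of them receives. Two manipulations make this difficult.

The first is the Sybil attack. An agent replaces himself by a chain of fake identities and collects the rewards of all of them. To discourage this, rewards must shrink as the path grows.

The second is collusion. Several consecutive agents present themselves as one and share the reward of a shorter path. To discourage this, rewards must not shrink too quickly.

The two demands conflict. \citet[Theorem~1]{ZT}, following \citet{Nath} and \citet{ZZZ}, show that positive rewards, Sybil-proofness (SP) and collusion-proofness (CP) are incompatible once paths of length three are allowed. They respond with the Generalized Contribution Reward Mechanism (GCRM), which relaxes SP and CP in two senses. It resists manipulations of some sizes only, and at the other sizes it limits the gain. Their analysis leaves open which sizes can be resisted together, and how much can be paid under given limits on the gains. We address both questions in their model, where rewards depend only on depth and path length.

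\begin{itemize}
\item \textbf{Sizes.} On paths of length at most $N$, positive rewards can resist exactly $\lambda$ fake identities and coalitions of exactly $\gamma+1$ agents if and only if
\[
\gamma\le\lambda\qquad\text{or}\qquad N\le\lambda+\gamma-\gcd(\lambda,\gamma)
\]
(Theorem~\ref{thm:size}). The impossibility theorem of \citet{ZT} is the case $\lambda=1$, $\gamma=2$.

\item \textbf{Gains.} Let path lengths be unbounded. Allow Sybil attacks a gain of $A$ and coalitions of $m+1$ agents a gain of $B\kappa^m$, with $(A,\kappa)\ne(1,1)$. With budget $\Pi$, the best possible reward of the worst-paid agent on a path of length $n$ is $\Theta(\Pi(st)^{n/2})$, for explicit numbers $s,t$ that depend only on $A$ and $\kappa$ (Theorems~\ref{thm:gain} and~\ref{thm:mgm}). When GCRM pays the solver strictly the most, our mechanism has the same gain as GCRM at every size, and its smallest reward is exponentially larger (Corollary~\ref{cor:gcrm}).

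\item \textbf{All depths and general tolerances.} Prescribe any tolerance of at least one for each size of attack and of coalition, with the Sybil tolerances bounded. Then one mechanism attains the optimal exponential rate of the reward at every relative depth in $(0,1)$ (Theorems~\ref{thm:erm} and~\ref{thm:opt}). This remains true under a split requirement, and against mechanisms designed for a bounded path length.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:imp} proves the impossibility theorems. Sections~\ref{sec:mgm} and~\ref{sec:erm} present the two mechanisms. Section~\ref{sec:num} gives a numerical comparison, and Section~\ref{sec:con} closes with open questions.

\section{Literature Review}\label{sec:lit}

The relevant work concerns query networks, Sybil attacks and collusion.

Query incentive networks originate with \citet{KR}. The recursive rewards that won the Red Balloon Challenge \citep{Pickard} were analyzed as split contracts by \citet{Cebrian}.

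Sybil attacks \citep{Douceur} have been studied in multi-level marketing \citep{Emek,DF}, transaction propagation \citep{Babaioff}, random query trees \citep{Chen} and information propagation with a budget \citep{Zheng}.

Three papers on collusion are closest to ours. \citet{Nath} prove the basic impossibility and give a geometric mechanism that is CP with Sybil gain $1+\epsilon$. They leave the relaxation of CP for future work. \citet{ZZZ} show that an SP mechanism with positive rewards cannot resist coalitions of three or more agents, and that SP and CP together leave only the two ends of the path paid. Their argument gives the impossibility in Theorem~\ref{thm:size} for $\lambda=1$. They also introduce the Double Geometric Mechanism, which is SP and has exponential collusion gain. \citet{ZT} give the size-specific definitions used below, together with GCRM and the Tree Dependent Geometric Mechanism (TDGM). Our constructions in Theorem~\ref{thm:size} have the form of a TDGM, and our two mechanisms are mixtures of geometric rules like those in these papers. The main new ingredient is a set of matching bounds that hold for all reward functions.

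We also borrow several classical ideas. The threshold in Theorem~\ref{thm:size}, and the rotation argument for its sharpness, come from the periodicity theorem of \citet{FW}. Lemma~\ref{lem:h} collects standard facts on unimodal polynomials \citep{Stanley}. Lemma~\ref{lem:eig} is an eigenvector theorem of the type due to \citet{Krein} and \citet{Bonsall}, proved by the usual resolvent method. Its use to reduce an asymptotic question to multiplicative solutions is in the spirit of \citet{Strassen}.

\section{Preliminaries and Model}\label{sec:model}

We use the model of \citet{ZT}. A task owner (she) is the root of a tree. An agent (he) who receives the query decides whether to answer it, if he can, and which of his children to invite. Answers are verifiable and invitations are free. The owner selects an answer of smallest depth, breaking ties uniformly at random.

\begin{definition}
A \emph{reward mechanism} with \emph{horizon} $N\in\{1,2,\dots\}\cup\{\infty\}$ is a family of numbers $x(i,n)\ge0$, $1\le i\le n\le N$. If the selected solver has depth $n$, the agent at depth $i$ on his path receives $x(i,n)$. Other agents receive nothing.
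\end{definition}

The horizon is infinite unless stated otherwise. With a finite horizon, a condition is imposed whenever all the path lengths in it are at most $N$.

\subsection{Properties}

\begin{definition}
A mechanism satisfies \emph{profitable opportunity} (PO) if every $x(i,n)$ is positive. It is \emph{budget balanced} (BB) if $\sum_i x(i,n)\le\Pi$ for every $n$, where $\Pi>0$ is the budget. It is \emph{$\rho$-split}, for $0<\rho<1$, if $x(i,n)\ge\rho x(i+1,n)$ for all $i<n$. It is \emph{incentive compatible} (IC) if answering when possible and inviting all children maximizes an agent's expected reward, whatever the others do.
\end{definition}

Both manipulations compare $x(i,n)$ with the joint reward of $m+1$ consecutive identities,
\[
S_m(i,n)=\sum_{k=0}^m x(i+k,n+m).
\]

\begin{definition}
For integers $\lambda,\gamma\ge1$, a mechanism is \emph{$\lambda$-SP} if $S_\lambda(i,n)\le x(i,n)$ for all $i,n$. It is \emph{$(\gamma+1)$-CP} if $x(i,n)\le S_\gamma(i,n)$ for all $i,n$. It is SP (CP) if the first (second) condition holds for every size.
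\end{definition}

\begin{definition}
For $A,B,\kappa\ge1$, a mechanism is \emph{$(A,B,\kappa)$-robust} if
\[
S_m(i,n)\le A\,x(i,n)\qquad\text{and}\qquad x(i,n)\le B\kappa^m S_m(i,n)
\]
for all $i,n$ and all $m\ge1$.
\end{definition}

Thus $A=1$ means SP, and $B=\kappa=1$ means CP. We check IC with a standard criterion.

\begin{lemma}\label{lem:ic}
If $x(i,n)$ is non-increasing in $n$ for each $i$, the mechanism is IC.
\end{lemma}

\begin{proof}
Fix an agent at depth $i$ and the actions of the others. A deviation can only remove answers from his subtree, which includes himself. Suppose that, when he is truthful, the nearest answers have depth $n$, with $k$ of them inside his subtree and $l$ outside. If $k=0$, he receives nothing whatever he does. If $k,l>0$, a deviation earns $x(i,n)k'/(k'+l)$ for some $k'\le k$, and this is largest at $k'=k$. If $l=0$, truthfulness earns $x(i,n)$, while a deviation earns at most $x(i,n')$ for some $n'\ge n$.
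\end{proof}

It is convenient to index an agent by the numbers $a$ and $b$ of agents above and below him on the path. We write
\[
y(a,b)=x(a+1,a+b+1),\qquad a,b\ge0,
\]
and call $a+b$ the \emph{level}. Horizon $N$ corresponds to levels $0,\dots,N-1$. Define
\[
(Uy)(a,b)=y(a+1,b),\qquad (Vy)(a,b)=y(a,b+1),\qquad h_m(U,V)=\sum_{k=0}^m U^kV^{m-k}.
\]
The shifts $U$ and $V$ commute, and $S_m$ becomes $h_my$. If $A\ge1$ and $h_my\le Ay$ for all $m$, then
\begin{equation}\label{eq:mono}
y(a',b')\le A\,y(a,b)\qquad\text{whenever } a'\ge a,\ b'\ge b.
\end{equation}
For $u,v\ge0$, the \emph{geometric rule} $y_{u,v}(a,b)=u^av^b$, with $0^0=1$, satisfies
\begin{equation}\label{eq:char}
F(U,V)\,y_{u,v}=F(u,v)\,y_{u,v}\qquad\text{for every polynomial }F.
\end{equation}
Up to scaling, the geometric mechanism of \citet{Nath} has $u=1$, the Double Geometric Mechanism has $u+v=1$, and GCRM has $(u,v)=(\frac1{1+\alpha},\alpha)$.

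\begin{lemma}\label{lem:h}
\begin{enumerate}
\item[(a)] If $a+b=k+l$, the coefficient of $U^aV^b$ in $h_kh_l$ is $1+\min\{a,b,k,l\}$.
\item[(b)] For $u,v>0$, the sequence $\log h_m(u,v)$, $m\ge0$, is concave.
\item[(c)] The coefficient of $U^aV^{j\lambda-a}$ in $h_\lambda^j$ is non-decreasing in $a$ for $0\le a\le j\lambda/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficient in (a) counts the integers from $\max\{0,a-l\}$ to $\min\{a,k\}$, which gives the formula. By (a), $h_m^2-h_{m-1}h_{m+1}$ has nonnegative coefficients, and (b) follows.

For (c), call a homogeneous polynomial of degree $\ell$ \emph{centered} if its coefficients are nonnegative, symmetric and non-decreasing towards the middle. Equivalently, it is a nonnegative combination of the polynomials $(UV)^ih_{\ell-2i}$. By (a), each $h_kh_l$ is centered. Hence products of centered polynomials are centered, and so is $h_\lambda^j$.
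\end{proof}

\section{Impossibility Theorems}\label{sec:imp}

We begin by deciding which pairs of sizes are compatible, and for which path lengths.

\begin{theorem}\label{thm:size}
A PO, $\lambda$-SP and $(\gamma+1)$-CP mechanism with horizon $N$ exists if and only if
\[
\gamma\le\lambda\qquad\text{or}\qquad N\le\lambda+\gamma-\gcd(\lambda,\gamma).
\]
When it exists, it can be chosen to be IC and BB. If $\gamma>\lambda$ and $N=\infty$, every $\lambda$-SP and $(\gamma+1)$-CP mechanism has $x(i,n)=0$ for all $1<i<n$.
\end{theorem}

\begin{proof}
Put $g=\gcd(\lambda,\gamma)$.

(\textbf{Impossibility}) Let $\gamma>\lambda$ and $N>\lambda+\gamma-g$. Define
\[
P=\sum_{\substack{0\le j<\gamma\\ g\mid j}}h_j,\qquad
Q=\sum_{\substack{0\le j<\lambda\\ g\mid j}}h_j,\qquad
R=P\,(h_\lambda-1)+Q\,(1-h_\gamma).
\]
Both products have degree $\lambda+\gamma-g\le N-1$, and $P,Q$ have nonnegative coefficients. So $\lambda$-SP and $(\gamma+1)$-CP give $(Ry)(0,0)\le0$.

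Only degrees $\ell$ divisible by $g$ occur in $R$, and the part of degree $\ell$ is
\[
R_\ell=\begin{cases}
0,&\ell<\lambda,\\
h_{\ell-\lambda}h_\lambda-h_\ell,&\lambda\le\ell<\gamma,\\
h_{\ell-\lambda}h_\lambda-h_{\ell-\gamma}h_\gamma,&\gamma\le\ell\le\lambda+\gamma-g.
\end{cases}
\]
In the last range, $\ell-\gamma<\min\{\lambda,\ell-\lambda\}$. Lemma~\ref{lem:h}(a) therefore shows that all coefficients of $R$ are nonnegative. It also shows that in $R_\gamma=h_{\gamma-\lambda}h_\lambda-h_\gamma$, every $U^aV^b$ with $a,b\ge1$ and $a+b=\gamma$ has a positive coefficient. Consequently
\begin{equation}\label{eq:zero}
y(a,b)=0\qquad\text{for } a,b\ge1,\ a+b=\gamma.
\end{equation}
Since $\gamma\ge2$, PO fails.

If $N=\infty$, we apply \eqref{eq:zero} to every shift of $y$. This gives $y(a,b)=0$ whenever $a,b\ge1$ and $a+b\ge\gamma$. For arbitrary $a,b\ge1$ it follows that $y(a,b)\le(h_\gamma y)(a,b)=0$.

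(\textbf{Existence for $\gamma\le\lambda$}) Fix $\rho\in(0,1)$, let $u=h_\lambda(1,\rho)^{-1/\lambda}<1$, and take $y=(1-\rho)\Pi\,y_{u,\rho u}$. The concave sequence $\log h_m(u,\rho u)$ vanishes at $m=0$ and at $m=\lambda$, so it is nonnegative at $m=\gamma$. By \eqref{eq:char}, the mechanism is $\lambda$-SP and $(\gamma+1)$-CP. It is PO, and it is IC by Lemma~\ref{lem:ic}. At level $\ell$ it pays $(1-\rho)\Pi u^\ell h_\ell(1,\rho)\le\Pi$ in total.

(\textbf{Existence for $N\le\lambda+\gamma-g$}) Form a directed graph on the levels $0,\dots,N-1$, with arcs $\ell\to\ell+\lambda$ and $\ell\to\ell-\gamma$ whenever both ends are levels. Each arc is a step of the rotation $\ell\mapsto\ell+\lambda$ modulo $\lambda+\gamma$. A directed cycle would be a whole orbit of this rotation, that is, a residue class modulo $g$ in $\{0,\dots,\lambda+\gamma-1\}$. But each such class has an element that is at least $\lambda+\gamma-g\ge N$. So the graph is acyclic, and some permutation $\varphi$ of $\{0,\dots,N-1\}$ increases along every arc.

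Let $\alpha=2^{-N}$ and
\[
y(a,b)=\tfrac{\Pi}{2}\,2^{-\varphi(a+b)}\alpha^b .
\]
At level $\ell$ we have $h_my/y=2^{\varphi(\ell)-\varphi(\ell+m)}h_m(1,\alpha)$, and $1\le h_m(1,\alpha)\le2$. This ratio is at most one for $m=\lambda$ and at least one for $m=\gamma$. All rewards are positive, and each level pays at most $\Pi$. Finally, $y(a,b+1)/y(a,b)\le2^{N-1}\alpha<1$, so the mechanism is IC.
\end{proof}

We turn from sizes to gains. For $A,\kappa\ge1$, define
\begin{equation}\label{eq:st}
\theta=\min_{m\ge1}\Big(\frac{A}{m+1}\Big)^{1/m},\quad
s=\max\Big\{\frac1\kappa,\theta\Big\},\quad
t=\max\{v\ge0: h_m(s,v)\le A\text{ for all }m\ge1\}.
\end{equation}
The minimum exists and $\theta<1$, because the terms tend to one and are eventually below one.

\begin{lemma}\label{lem:st}
Let $(A,\kappa)\ne(1,1)$. If $s=\theta$, then $t=\theta$. If $s>\theta$, then $0<t<s$. In the latter case, $t=1-1/A$ when $s=1$, and $h_\lambda(s,t)=A$ for some $\lambda\ge1$ when $s<1$.
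\end{lemma}

\begin{proof}
Since $h_m(v,v)=(m+1)v^m$, the pair $(v,v)$ satisfies all the constraints $h_m\le A$ exactly when $v\le\theta$, and one constraint is tight at $v=\theta$. Each $h_m(s,v)$, $m\ge1$, is strictly increasing in $v$. Hence $t=\theta$ if $s=\theta$, and $t<s$ otherwise.

If $s=1$, then $\kappa=1$ and so $A>1$. As $\sup_m h_m(1,v)=1/(1-v)$ for $v<1$, we get $t=1-1/A>0$. If $s<1$, then $h_m(s,v)\le(m+1)s^m\to0$ for $v\le s$, so only finitely many constraints matter. All are strict at $v=0$. Thus $t>0$, and one of them is tight at $t$.
\end{proof}

The next theorem bounds the reward of the worst-paid agent. We will see in Section~\ref{sec:mgm} that only the constant factor can be improved.

\begin{theorem}\label{thm:gain}
Let $A,\kappa\ge1$ with $(A,\kappa)\ne(1,1)$. There is a constant $C=C(A,\kappa)$ such that, for every $B\ge1$, every BB and $(A,B,\kappa)$-robust mechanism with infinite horizon satisfies
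\[
\min_{1\le i\le n}x(i,n)\le C\,B\,\Pi\,(st)^{(n-1)/2}\qquad\text{for all }n.
\]
\end{theorem}

The proof uses two textbook facts \citep[see][]{Durrett}. The \emph{maximal inequality} says that a nonnegative supermartingale $(Y_j)$ satisfies $\Pr[\sup_jY_j>\tau]\le \mathbb E[Y_0]/\tau$ for $\tau>0$. The \emph{local limit theorem} concerns a sum $W_j$ of $j$ independent copies of an integer random variable with mean $\mu$, finite variance $\sigma^2$ and positive mass at two consecutive integers. It says that
\[
\sup_{a\in\mathbb Z}\Big|\sigma\sqrt{2\pi j}\,\Pr[W_j=a]-e^{-(a-j\mu)^2/(2\sigma^2j)}\Big|\to0\qquad(j\to\infty).
\]

\begin{proof}
All constants below depend only on $A$ and $\kappa$.

(\textbf{The case $s=\theta$}) Let $\lambda$ attain the minimum in \eqref{eq:st}, and let $j=\lfloor(n-1)/\lambda\rfloor$. We have $(h_\lambda^jy)(0,0)\le A^j\Pi$, and the coefficients of $h_\lambda^j$ sum to $(\lambda+1)^j$. So some reward at level $j\lambda$ is at most $\Pi\theta^{j\lambda}$. By \eqref{eq:mono}, some reward at level $n-1$ is at most $A\theta^{-\lambda}\Pi\theta^{n-1}$, as required.

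From now on $s=1/\kappa>\theta$, and we put $z=t/s\in(0,1)$. It suffices to prove
\begin{equation}\label{eq:goal}
y(d,d)\le C'B\Pi(st)^d
\end{equation}
for all $d$ above a constant. Indeed, odd levels then follow from \eqref{eq:mono}, and small levels follow from $y\le\Pi$. Replacing $y(a,b)$ by $\frac12(y(a,b)+y(b,a))$ preserves the hypotheses and the value $y(d,d)$. So we may assume that $y$ is symmetric.

(\textbf{A random walk}) Take $\lambda$ from Lemma~\ref{lem:st} if $s<1$, and take $\lambda=2d$ if $s=1$. The numbers $p_k=t^ks^{\lambda-k}/A$, $0\le k\le\lambda$, sum to at most one. Consider a walk with $X_0=0$ which, at each step, moves up by $k$ with probability $p_k$ and is killed with the remaining probability. It is alive and at $a$ at time $j$ with probability
\begin{equation}\label{eq:pi}
\pi_j(a)=c_j(a)\,z^as^{j\lambda}A^{-j},
\end{equation}
where $c_j(a)$ is the coefficient of $U^aV^{j\lambda-a}$ in $h_\lambda^j$. Define
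\[
w_j(a)=\frac{y(a,j\lambda-a)}{z^as^{j\lambda}} .
\]
The inequality $h_\lambda y\le Ay$ says that $\sum_kp_kw_{j+1}(a+k)\le w_j(a)$. Hence $w_j(X_j)$, set to zero after killing, is a nonnegative supermartingale. Its initial value is $y(0,0)\le\Pi$.

For $a\le2d$, the probability $\pi_j(a)$ agrees with that of an unkilled walk whose step law does not depend on $d$. If $s<1$, this law is $(p_k)$ itself. If $s=1$, it is the geometric law $(1-t)t^k$, because $1/A=1-t$ and a walk ending at $a\le\lambda$ has no step above $\lambda$. Let $\mu>0$ be the mean of this law. Its mass at zero is $p_0<1$.

Put $D=\lfloor\sqrt d\rfloor$, and let $J$ be the set of $D$ consecutive integers starting at $\lceil d/\mu\rceil$. For $j\in J$ and $0\le k\le D$ we have $|d+k-j\mu|\le(1+\mu)D$. By the local limit theorem, there is a constant $c>0$ such that, for large $d$,
\begin{equation}\label{eq:llt}
\pi_j(d+k)\ge c/D\qquad(j\in J,\ 0\le k\le D).
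\end{equation}
For large $d$ we also have $j\lambda\ge2(d+D)$ for all $j\in J$. When $s=1$ this holds because $\lambda=2d$. When $s<1$ it holds because the $p_k$ are strictly decreasing, so that $\mu<\lambda/2$.

(\textbf{Choosing a path length}) Let $C_1=2/\big(c(1-p_0)(1-\sqrt z)\big)$. For $0\le k<D$, call $j\in J$ \emph{$k$-bad} if
\[
w_j(d+k)>C_1\Pi z^{-k/2}.
\]
Let $Z_k$ count the $k$-bad times at which the walk is alive and at $d+k$. The maximal inequality gives $\Pr[Z_k\ge1]\le z^{k/2}/C_1$. The walk stays in place with probability $p_0$ at each step and never returns to a position it has left. Applying the Markov property at the first counted time, we get
\[
\mathbb E[Z_k]\le\frac{z^{k/2}}{C_1(1-p_0)} .
\]
By \eqref{eq:llt}, each $k$-bad time contributes at least $c/D$ to $\mathbb E[Z_k]$. Summing over $k$, the number of times that are bad for some $k$ is at most
\[
\frac{D}{c\,C_1(1-p_0)(1-\sqrt z)}=\frac D2 .
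\]
Fix a time $j\in J$ that is bad for no $k$. Then
\begin{equation}\label{eq:near}
\sum_{0\le k<D}z^kw_j(d+k)\le\frac{C_1\Pi}{1-\sqrt z}.
\end{equation}
For $D\le k\le j\lambda/2-d$, Lemma~\ref{lem:h}(c), \eqref{eq:pi} and \eqref{eq:llt} give $\pi_j(d+k)\ge z^{k-D}c/D$. Since $\sum_a\pi_j(a)w_j(a)\le\Pi$, we obtain
\begin{equation}\label{eq:far}
\sum_{D\le k\le j\lambda/2-d}z^kw_j(d+k)\le\frac{Dz^D}{c}\,\Pi .
\end{equation}

(\textbf{Collusion}) Apply the collusion bound at $(d,d)$ with $m=j\lambda-2d\ge1$. By the symmetry of $y$ and $\kappa=1/s$,
\[
y(d,d)\le2B\,s^{2d-j\lambda}\sum_{d\le a\le j\lambda/2}y(a,j\lambda-a)
=2B(st)^d\sum_{0\le k\le j\lambda/2-d}z^kw_j(d+k).
\]
The sequence $Dz^D$ is bounded, so \eqref{eq:near} and \eqref{eq:far} prove \eqref{eq:goal}.
\end{proof}

\section{Mirrored Geometric Mechanism}\label{sec:mgm}

A geometric rule with $u\ne v$ favors one end of the path and neglects the other. Its mirror image has the same Sybil and collusion gains, so averaging the two leaves these gains unchanged. We call the result the Mirrored Geometric Mechanism (MGM).

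\begin{mechanism}[Mirrored Geometric Mechanism]
Given $A,\kappa\ge1$ with $(A,\kappa)\ne(1,1)$, take $s,t$ from \eqref{eq:st} and pay
\[
x(i,n)=\frac{\Pi}{2A}\big(s^{i-1}t^{n-i}+t^{i-1}s^{n-i}\big).
\]
\end{mechanism}

\begin{theorem}\label{thm:mgm}
MGM is IC, PO, BB and $(A,1,\kappa)$-robust. It is $\rho$-split whenever $\rho\le t/s$, and
\[
\min_i x(i,n)\ge\frac{\Pi}{A}(st)^{(n-1)/2}.
\]
Hence, for fixed $A,B,\kappa\ge1$ with $(A,\kappa)\ne(1,1)$, the supremum of $\min_ix(i,n)$ over BB and $(A,B,\kappa)$-robust mechanisms with infinite horizon is $\Theta(\Pi(st)^{n/2})$.
\end{theorem}

\begin{proof}
(\textbf{IC \& PO}) We have $0<t\le s\le1$, so the rewards are positive and non-increasing in $n$.

(\textbf{BB}) The total payment is $\Pi h_{n-1}(s,t)/A\le\Pi$.

(\textbf{Robustness}) By \eqref{eq:char} and the symmetry of $h_m$, we have $S_m(i,n)=h_m(s,t)x(i,n)$. Moreover $\kappa^{-m}\le s^m\le h_m(s,t)\le A$.

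(\textbf{$\rho$-split}) Moving from a child to his parent multiplies the first term by $t/s$ and the second by $s/t\ge t/s$.

(\textbf{Optimality}) The mean of the two terms is at least their geometric mean $(st)^{(n-1)/2}$. Theorem~\ref{thm:gain} gives the matching upper bound.
\end{proof}

We next compare MGM with GCRM, which pays $\Pi\alpha^{n-i}(1+\alpha)^{-i}$. We take $0<\alpha<\frac{\sqrt5-1}{2}$, the range in which GCRM pays the solver strictly the most. Its split ratio is then $\rho=\alpha(1+\alpha)<1$.

\begin{corollary}\label{cor:gcrm}
For each such $\alpha$, there is a $\rho$-split MGM with the same budget as GCRM and the same ratio $S_m(i,n)/x(i,n)$ for all $m,i,n$. It pays the solver at least half as much as GCRM does. Its smallest reward on a path of length $n$ is at least $\rho^{-(n-1)/2}$ times that of GCRM.
\end{corollary}

\begin{proof}
Let $u=1/(1+\alpha)>\alpha$, $\kappa=1/u$ and $A=\max_{m\ge1}h_m(u,\alpha)$. The maximum exists since $h_m(u,\alpha)\to0$, and $A\ge u+\alpha>1$. At a maximizing $m$ we have $h_m(u,v)>A$ for every $v>\alpha$. Therefore $u>\theta$ and $(s,t)=(u,\alpha)$. The ratios $S_m/x$ of the two mechanisms thus agree, and $t/s=\rho$.

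Next, $\alpha(1+\alpha)<1$ implies $u\le1-\alpha^2$. Since $h_m(u,\alpha)=u^m+\alpha h_{m-1}(u,\alpha)$, induction gives $h_m(u,\alpha)\le1+\alpha$, so $1/A\ge u$. MGM therefore pays the solver at least $\Pi u^n/2$, against $\Pi u^n$ under GCRM. Its smallest reward is at least $\Pi u(u\alpha)^{(n-1)/2}$, against $\Pi u\alpha^{n-1}$ under GCRM.
\end{proof}

\section{Envelope Reward Mechanism}\label{sec:erm}

MGM serves the worst-paid agent under tolerances of a particular form. An owner may instead set a separate tolerance for each size, insist on a split ratio, or care about agents at other depths. We now treat these requirements together.

\begin{definition}
A \emph{specification} is a set $\mathcal F$ of real polynomials in $U,V$ that contains $A-h_m$ for all $m\ge1$, for some fixed $A\ge1$. A mechanism with horizon $N$ \emph{meets} $\mathcal F$ if $(Fy)(a,b)\ge0$ whenever $F\in\mathcal F$ and $a+b+\deg F<N$.
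\end{definition}

For example, $A_m-h_m$ limits the gain from $m$ fake identities to $A_m$, and $B_mh_m-1$ limits the gain of $m+1$ merging agents to $B_m$. The polynomial $V-\rho U$ expresses $\rho$-split. The polynomial $Gh_k-h_l$ limits to $G$ the gain of $k+1$ consecutive agents who pose as $l+1$.

By \eqref{eq:char}, the geometric rules that meet $\mathcal F$ are those indexed by
\[
K=\{(u,v)\in[0,\infty)^2:F(u,v)\ge0\text{ for all }F\in\mathcal F\}.
\]
This is a compact subset of $[0,1]^2$, since $\max\{u,v\}^m\le A$ for every $m$. Throughout the section we assume that $K\ne\emptyset$. This is automatic if $\mathcal F$ consists of tolerances of at least one and a split requirement, because then $(0,1)\in K$. For $\epsilon\ge0$, put
\[
\Phi_\epsilon(a,b)=\max_{(u,v)\in K}(u+\epsilon)^a(v+\epsilon)^b .
\]
The Envelope Reward Mechanism (ERM) mixes the best geometric rules for all positions.

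\begin{mechanism}[Envelope Reward Mechanism]
For $1\le j\le l$, choose $(u_{jl},v_{jl})\in K$ attaining $\Phi_0(j-1,l-j)$. Pay
\[
x^*(i,n)=\frac{\Pi}{A}\sum_{l=1}^\infty\sum_{j=1}^l\frac{u_{jl}^{\,i-1}\,v_{jl}^{\,n-i}}{l^2(l+1)} .
\]
\end{mechanism}

\begin{theorem}\label{thm:erm}
ERM meets $\mathcal F$, is IC and BB, and satisfies
\[
x^*(i,n)\ge\frac{\Pi\,\Phi_0(i-1,n-i)}{A\,n^2(n+1)} .
\]
It is PO if $K$ has a point with both coordinates positive.
\end{theorem}

\begin{proof}
For $(u,v)\in K$, the rule $(\Pi/A)y_{u,v}$ meets $\mathcal F$, is non-increasing in $n$, and pays $\Pi h_{n-1}(u,v)/A\le\Pi$ in total. The weights sum to $\sum_l1/(l(l+1))=1$, so ERM inherits these properties. The term $(j,l)=(i,n)$ gives the lower bound, which implies the claim about PO.
\end{proof}

The main result of this section is that no mechanism, geometric or not, achieves a better exponential rate.

\begin{theorem}\label{thm:opt}
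Let $\mathcal F$ be a specification with $K\ne\emptyset$. For every $\epsilon>0$ there is a constant $C=C(\mathcal F,\epsilon)$ such that every BB mechanism that meets $\mathcal F$, with any horizon, satisfies
\begin{equation}\label{eq:env}
x(i,n)\le C\,\Pi\,\Phi_\epsilon(i-1,n-i).
\end{equation}
Let $\mathrm{OPT}(i,n)$ be the supremum of $x(i,n)$ over these mechanisms with horizon at least $n$. If $i_n/n\to\tau\in(0,1)$, then
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\mathrm{OPT}(i_n,n)^{1/n}=\lim_{n\to\infty}x^*(i_n,n)^{1/n}=\max_{(u,v)\in K}u^\tau v^{1-\tau}.
\end{equation}
\end{theorem}

We need two lemmas. Let $\mathcal C$ be the set of all $y\ge0$ with infinite horizon that meet $\mathcal F$, with no budget imposed. It is a convex cone, it is closed under pointwise convergence, and $U,V$ map it into itself. Call any nonzero subcone with these three properties \emph{invariant}.

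We write $0$ for $(0,0)$. By \eqref{eq:mono}, every entry of $y\in\mathcal C$ is at most $Ay(0)$. So for an invariant cone $\mathcal D$, the set $\mathcal D_1=\{y\in\mathcal D:y(0)\le1\}$ is compact under pointwise convergence. For $e=(a,b)$, write $|e|=a+b$ and $T_e=U^aV^b$.

\begin{lemma}\label{lem:eig}
Let $\mathcal D$ be invariant, let $e\ne0$, and put $M_k=\max_{y\in\mathcal D_1}y(ke)$. Then $r=\lim_kM_k^{1/k}$ exists, and some nonzero $f\in\mathcal D$ satisfies $T_ef=rf$.
\end{lemma}

\begin{proof}
By scaling, $y(ke)\le M_ky(0)$ for all $y\in\mathcal D$. Applying this to shifts of $y$ gives $M_{k+l}\le M_kM_l$, so the limit exists by Fekete's lemma.

Fix $\xi>r$. For $y\in\mathcal D$, let $Gy=\sum_{k\ge0}\xi^{-k}T_e^ky$ and $L(y)=(Gy)(0)$. Each entry of $T_e^ky$ is at most $AM_ky(0)$, so the series converges uniformly on $\mathcal D_1$. Thus $Gy\in\mathcal D$, and $L$ attains its maximum $\Lambda\ge1$ on $\mathcal D_1$ at some $y_\xi$. For every $y\in\mathcal D$,
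\[
y(0)\le L(y)\le\Lambda y(0),\qquad L(T_ey)=\xi\big(L(y)-y(0)\big)\le\xi(1-1/\Lambda)L(y).
\]
Iterating gives $M_k\le\Lambda\,\xi^k(1-1/\Lambda)^k$. Hence $\xi/\Lambda\le\xi-r$.

Put $f_\xi=Gy_\xi/\Lambda$. Then $f_\xi\in\mathcal D_1$, $f_\xi(0)=1$ and
\[
\xi f_\xi-T_ef_\xi=(\xi/\Lambda)\,y_\xi .
\]
Every entry of the right side lies in $[0,A(\xi-r)]$. Any limit point $f$ of $f_\xi$ as $\xi\downarrow r$ therefore satisfies $f(0)=1$ and $T_ef=rf$.
\end{proof}

\begin{lemma}\label{lem:geo}
For $\mathcal D=\mathcal C$, the number $r$ in Lemma~\ref{lem:eig} is at most $\Phi_0(e)$.
\end{lemma}

\begin{proof}
The cone $\mathcal D'=\{y\in\mathcal C:T_ey=ry\}$ is nonzero by Lemma~\ref{lem:eig}. It is invariant because the shifts commute. Applying Lemma~\ref{lem:eig} to $\mathcal D'$ and $(1,0)$, we find $u\ge0$ such that $\mathcal D''=\{y\in\mathcal D':Uy=uy\}$ is invariant. Applying it to $\mathcal D''$ and $(0,1)$, we find $v\ge0$ and a nonzero $f\in\mathcal D''$ with $Vf=vf$. Then $f$ is a positive multiple of $y_{u,v}$, so $(u,v)\in K$. For $e=(a,b)$, the equation $T_ef=rf$ gives $r=u^av^b\le\Phi_0(e)$.
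\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
It suffices to prove \eqref{eq:env} with $2\epsilon$ in place of $\epsilon$, for $0<\epsilon<1$. From the definition of $\Phi_\epsilon$,
\begin{equation}\label{eq:phi}
\Phi_\epsilon(je)=\Phi_\epsilon(e)^j,\qquad
\Phi_\epsilon(e)\le\epsilon^{-(|e'|-|e|)}\Phi_\epsilon(e')\quad\text{if }e\le e'\text{ coordinatewise}.
\end{equation}

(\textbf{One direction}) Fix $e\ne0$, and let $M_k$ refer to $\mathcal D=\mathcal C$. Since $\Phi_0(e)<\Phi_\epsilon(e)$, Lemma~\ref{lem:geo} gives $k\ge1$ with $M_k<\Phi_\epsilon(ke)$. We claim that there is an integer $H\ge k|e|$ such that every $y$ that meets $\mathcal F$ with horizon greater than $H$ satisfies
\begin{equation}\label{eq:block}
y(ke)\le\Phi_\epsilon(ke)\,y(0).
\end{equation}
Otherwise there are counterexamples with horizons tending to infinity. By \eqref{eq:mono} we can scale them so that $y(0)=1$, and then all their entries are at most $A$. A subsequence converges pointwise. Each condition in $\mathcal F$ involves finitely many entries at a time, so the limit lies in $\mathcal C_1$. Its value at $ke$ is at least $\Phi_\epsilon(ke)>M_k$, a contradiction.

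Now let $y$ meet $\mathcal F$ with any horizon, and let $je$ lie within that horizon. Put $p=\max\{0,\lfloor(j-H)/k\rfloor\}$. For $0\le q<p$, the shift of $y$ by $qke$ is defined at least up to level $(j-qk)|e|\ge H$, so \eqref{eq:block} applies to it. Hence $y(pke)\le\Phi_\epsilon(pke)y(0)$. As $0\le j-pk\le H+k$, inequalities \eqref{eq:mono} and \eqref{eq:phi} give
\begin{equation}\label{eq:ray}
y(je)\le C_e\,\Phi_\epsilon(je)\,y(0),\qquad C_e=A\,\epsilon^{-(H+k)|e|}.
\end{equation}

(\textbf{All directions}) Choose an integer $E\ge2$ with $\epsilon^{-1/E}\le(1+2\epsilon)/(1+\epsilon)$. Given $(a,b)$ at level $\ell\ge1$, put
\[
e=\big(\lfloor Ea/\ell\rfloor,\lfloor Eb/\ell\rfloor\big),\qquad j=\lfloor\ell/E\rfloor .
\]
Then $|e|\in\{E-1,E\}$, $je\le(a,b)$ and $\ell-j|e|\le E+\ell/E$. By \eqref{eq:mono}, \eqref{eq:ray} and \eqref{eq:phi},
\[
y(a,b)\le AC_e\,\epsilon^{-E-\ell/E}\,\Phi_\epsilon(a,b)\,y(0)\le AC_e\,\epsilon^{-E}\,\Phi_{2\epsilon}(a,b)\,y(0).
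\]
The last step uses $\epsilon^{-1/E}(w+\epsilon)\le w+2\epsilon$ for $w\in[0,1]$. Only finitely many vectors $e$ occur, and BB gives $y(0)\le\Pi$. This proves \eqref{eq:env}.

(\textbf{The rate}) For each $\epsilon\ge0$, uniform continuity gives
\[
\Phi_\epsilon(i_n-1,n-i_n)^{1/n}\to\max_{(u,v)\in K}(u+\epsilon)^\tau(v+\epsilon)^{1-\tau},
\]
and the right side is continuous at $\epsilon=0$. Combining Theorem~\ref{thm:erm}, the inequality $x^*\le\mathrm{OPT}$ and \eqref{eq:env} yields \eqref{eq:rate}.
\end{proof}

The search over all reward functions thus reduces to a problem in two variables. For the original manipulations it takes the following form.

\begin{corollary}\label{cor:profile}
Let $A_m,B_m\ge1$ with $\sup_mA_m<\infty$. Among BB mechanisms with $x/B_m\le S_m\le A_mx$ for all $m\ge1$, the optimal rate at relative depth $\tau\in(0,1)$, in the sense of \eqref{eq:rate}, is
\[
\max\big\{u^\tau v^{1-\tau}:\ u,v\ge0,\ \ 1/B_m\le h_m(u,v)\le A_m\text{ for all }m\ge1\big\}.
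\]
Requiring $\rho$-split adds the constraint $v\ge\rho u$. If $B_m\ge\kappa^m$ and $B_m^{1/m}\to\kappa$, the lower bounds on $h_m$ are equivalent to $\max\{u,v\}\ge1/\kappa$.
\end{corollary}

\begin{proof}
Add the redundant conditions $A-h_m$ with $A=\sup_mA_m$, and apply Theorem~\ref{thm:opt}. The last claim follows from $\max\{u,v\}^m\le h_m(u,v)\le(m+1)\max\{u,v\}^m$.
\end{proof}

In particular, a collusion gain that grows subexponentially with the size of the coalition gives the same optimal rates as exact CP.

\section{Numerical Evaluations}\label{sec:num}

We illustrate the trade-off at $A=1.05$, which is the Sybil gain of GCRM with $\alpha=1/4$. In Table~\ref{tab}, a rate $r$ means that the reward has order $\Pi r^n$. The entries follow from \eqref{eq:st}. In the rows with $\kappa>1$ we have $h_1=A$ and $h_2<h_1$, so Lemma~\ref{lem:h}(b) verifies the constraints for all larger sizes.

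\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
Mechanism & $\kappa$ & Parameters & Worst-paid rate & Solver rate & Split ratio\\
\hline
GCRM & $5/4$ & $(0.8,\,0.25)$ & $0.250$ & $0.800$ & $5/16$\\
MGM & $1$ & $(1,\,1/21)$ & $0.218$ & $1$ & $1/21$\\
MGM & $50/49$ & $(0.98,\,0.07)$ & $0.262$ & $0.980$ & $1/14$\\
MGM & $5/4$ & $(0.8,\,0.25)$ & $0.447$ & $0.800$ & $5/16$\\
MGM & $\ge40/21$ & $(0.525,\,0.525)$ & $0.525$ & $0.525$ & $1$\\
\hline
\end{tabular}
\caption{Mechanisms with Sybil gain $1.05$. In each MGM row, the worst-paid rate is optimal for that $\kappa$.}
\label{tab}
\end{table}

With the same gains and split ratio as GCRM, MGM raises the worst-paid rate from $0.25$ to about $0.447$. By Corollary~\ref{cor:gcrm}, its smallest reward on a path of $21$ agents is more than $10^5$ times larger. If a lower split ratio is acceptable, MGM beats both reward rates of GCRM while the base of the collusion gain falls from $1.25$ to about $1.02$.

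\section{Conclusion}\label{sec:con}

For rewards that depend on depth and path length, we have replaced the incompatibility of PO, SP and CP by matching bounds. The threshold for a pair of sizes is exact. For unbounded paths and $(A,B,\kappa)$-robustness with $(A,\kappa)\ne(1,1)$, MGM is optimal for the worst-paid agent up to a constant factor. For general tolerances with bounded Sybil gain, ERM attains the optimal exponential rate at every relative depth.

Several questions remain. We have not optimized the constant in Theorem~\ref{thm:gain}, and Theorem~\ref{thm:opt} does not identify subexponential factors. We also do not know the largest feasible horizon when several sizes of each manipulation must be resisted at once.

\begin{thebibliography}{99}

\bibitem[Babaioff et~al.(2012)]{Babaioff}
Babaioff, M.; Dobzinski, S.; Oren, S.; and Zohar, A. 2012. On Bitcoin and red balloons. In \emph{ACM EC}, 56--73.

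\bibitem[Bonsall(1958)]{Bonsall}
Bonsall, F.~F. 1958. Linear operators in complete positive cones. \emph{Proc. London Math. Soc.} (3), 8: 53--75.

\bibitem[Cebrian et~al.(2012)]{Cebrian}
Cebrian, M.; Coviello, L.; Vattani, A.; and Voulgaris, P. 2012. Finding red balloons with split contracts: robustness to individuals' selfishness. In \emph{STOC}, 775--788.

\bibitem[Chen et~al.(2013)]{Chen}
Chen, W.; Wang, Y.; Yu, D.; and Zhang, L. 2013. Sybil-proof mechanisms in query incentive networks. In \emph{ACM EC}, 197--214.

\bibitem[Douceur(2002)]{Douceur}
Douceur, J.~R. 2002. The Sybil attack. In \emph{IPTPS}, 251--260.

\bibitem[Drucker and Fleischer(2012)]{DF}
Drucker, F.~A.; and Fleischer, L.~K. 2012. Simpler Sybil-proof mechanisms for multi-level marketing. In \emph{ACM EC}, 441--458.

\bibitem[Durrett(2019)]{Durrett}
Durrett, R. 2019. \emph{Probability: Theory and Examples}, 5th edition. Cambridge University Press.

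\bibitem[Emek et~al.(2011)]{Emek}
Emek, Y.; Karidi, R.; Tennenholtz, M.; and Zohar, A. 2011. Mechanisms for multi-level marketing. In \emph{ACM EC}, 209--218.

\bibitem[Fine and Wilf(1965)]{FW}
Fine, N.~J.; and Wilf, H.~S. 1965. Uniqueness theorems for periodic functions. \emph{Proc. Amer. Math. Soc.}, 16: 109--114.

\bibitem[Kleinberg and Raghavan(2005)]{KR}
Kleinberg, J.; and Raghavan, P. 2005. Query incentive networks. In \emph{FOCS}, 132--141.

\bibitem[Krein and Rutman(1948)]{Krein}
Krein, M.~G.; and Rutman, M.~A. 1948. Linear operators leaving invariant a cone in a Banach space. \emph{Uspekhi Mat. Nauk}, 3(1): 3--95.

\bibitem[Nath et~al.(2012)]{Nath}
Nath, S.; Dayama, P.; Garg, D.; Narahari, Y.; and Zou, J. 2012. Mechanism design for time critical and cost critical task execution via crowdsourcing. In \emph{WINE}, 212--226. arXiv:1208.1676.

\bibitem[Pickard et~al.(2011)]{Pickard}
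Pickard, G.; Pan, W.; Rahwan, I.; Cebrian, M.; Crane, R.; Madan, A.; and Pentland, A. 2011. Time-critical social mobilization. \emph{Science}, 334: 509--512.

\bibitem[Stanley(1989)]{Stanley}
Stanley, R.~P. 1989. Log-concave and unimodal sequences in algebra, combinatorics, and geometry. \emph{Ann. New York Acad. Sci.}, 576: 500--535.

\bibitem[Strassen(1988)]{Strassen}
Strassen, V. 1988. The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.}, 384: 102--152.

\bibitem[Zhang and Tang(2023)]{ZT}
Zhang, Youjia; and Tang, P. 2023. Collusion-proof and Sybil-proof reward mechanisms for query incentive networks. In \emph{AAAI}. arXiv:2302.06061.

\bibitem[Zhang, Zhang, and Zhao(2020)]{ZZZ}
Zhang, Yao; Zhang, X.; and Zhao, D. 2020. Sybil-proof answer querying mechanism. In \emph{IJCAI}, 422--428. arXiv:2005.13224.

\bibitem[Zheng et~al.(2024)]{Zheng}
Zheng, J.; Ge, X.; Li, B.; and Zhao, D. 2024. Sybil-proof mechanism for information propagation with budgets. arXiv:2405.14293.

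\end{thebibliography}

\end{document}
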